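# Relaxed Ordered Subsets Algorithms Without Strict Concavity or Smoothness: Convergence and Rates in Emission Tomography

Claude

*Autonomous unpublished manuscript*

Abstract— **Ahn and Fessler showed that modified BSREM (block sequential regularized expectation maximization) and relaxed OS-SPS (ordered subsets separable paraboloidal surrogates) converge when the penalized likelihood is differentiable and strictly concave. We remove both assumptions for penalties that are sums of convex potentials of linear forms, such as the Huber and anisotropic total variation penalties. Relaxed OS-SPS converges to a single maximizer for every relaxation with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. So does modified BSREM if its scaling function is integrated exactly over each step. For the usual form of modified BSREM, with such relaxations small enough to keep the iterates interior, square summability is necessary and sufficient for convergence on all these problems. Under a quadratic growth condition that the common potentials satisfy, and for monotone relaxations that do not decay too fast, the error of relaxed OS-SPS is $O(\alpha_n)$. This order is sharp, and it improves the bound $O(\sqrt{\alpha_n})$ from incremental subgradient theory.**

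## I. Introduction

Likelihood-based reconstruction in emission tomography was popularized by the EM algorithm [1]. It became practical with ordered subsets (OS) [2], which use a fraction of the data in each update. With a fixed stepsize an OS algorithm usually cycles, so RAMLA [3] and its penalized extension BSREM [4] multiply the step by a relaxation parameter $\alpha_n>0$. We call a relaxation *diminishing* if $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Ahn and Fessler [5], [6] gave global convergence theorems for a modified BSREM and for a relaxed version of OS-SPS [7]. Both theorems of [5] assume a differentiable, strictly concave objective. The first also assumes $\sum\alpha_n^2<\infty$. The second needs $\alpha_n\to0$, which appears in the text of [5] but not in the statement. The later convergence theorems for EM-type algorithms in [8]–[10] retain smoothness, uniqueness and square summability. Yet uniqueness can fail without a penalty or with a Huber penalty, and total variation is not differentiable.

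Relaxed OS-SPS is a scaled incremental subgradient method. For such methods Nedić and Bertsekas [11] showed that a diminishing relaxation brings the iterates toward a bounded solution set, and that square summability gives convergence to a point. Under quadratic growth they bounded the distance to the solution set by $O(\sqrt{\alpha_n})$, which is $O(n^{-1/2})$ for $\alpha_n=a/n$ with $a$ large enough [12]. The order $O(\alpha_n)$ is known for smooth, strongly convex, unconstrained problems [13]. It is also known for a different algorithm, which handles the nonsmooth term by one exact proximal step per pass [14]. For smooth objectives, Kurdyka–Łojasiewicz arguments give convergence of the iterates in Euclidean [15] and mirror [16] geometries.

We use a feature of tomography that these general theories do not: every term of the objective depends on a single linear form of the image. For such objectives we prove the following.

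1. Relaxed OS-SPS and an exactly integrated form of modified BSREM converge to a maximizer for all convex potentials and every diminishing relaxation (Theorem 1).
2. Under quadratic growth and a restriction on how fast $\alpha_n$ decreases, the error of relaxed OS-SPS is $O(\alpha_n)$, and in particular $O(1/n)$ for $\alpha_n=a/n$ with $a$ large enough (Theorem 2). Neither smoothness, uniqueness nor strict complementarity is needed. The theorem also covers modified BSREM with a unique interior maximizer.
3. Without any growth condition, OS-SPS with a constant relaxation $\alpha$ ends within $O(\alpha)$ of the solution set (Theorem 3).
4. Among sufficiently small diminishing relaxations, the usual form of modified BSREM converges on all these problems exactly when $\sum\alpha_n^2<\infty$ (Theorems 1 and 4). Sufficiency here is routine; the new part is necessity.

Several ingredients have precedents. The integrated form is an ordered subsets mirror descent, a class introduced in [17]. The proof of Theorem 1 adapts the classical fact that a sequence that is Fejér monotone with respect to a set with interior has finite length [18, Ch. 5]. The norm used for the rates was suggested by the perceptron cycling theorem [19], the boundedness of products of affine projections [20], and proximity theorems for separable convex programs [21]. Theorem 4 exploits a second-order drift along the solution set, an effect familiar from stochastic gradient descent [22].

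## II. The Problem

### A. Penalized-Likelihood Image Reconstruction

The counts $y_i\ge0$ are Poisson with means $\langle a_i,\lambda\rangle+r_i$, where $\lambda\in\mathbb R^p$ is the image, $a_i\ge0$ is a row of the system matrix, and $r_i\ge0$ is the background. The objective is

$$\Phi(\lambda)=\sum_{i=1}^N h_i(\langle a_i,\lambda\rangle+r_i)-\beta R(\lambda),\qquad R(\lambda)=\sum_k\psi_k(\langle c_k,\lambda\rangle), \tag{1}$$

with $h_i(l)=y_i\log l-l$ and $\beta\ge0$. The finitely many potentials $\psi_k:\mathbb R\to\mathbb R$ are convex and otherwise arbitrary. Taking differences of neighboring pixels for $\langle c_k,\lambda\rangle$ gives the roughness penalty of [5].

We keep two conventions of [5]. When $r_i=0$, $h_i$ is replaced below a small positive threshold by its quadratic Taylor polynomial there. The maximization is over a box $B=[0,U]^p$. We write $\hat\Phi$ for the maximum and $\hat\Lambda$ for the nonempty, compact, convex set of maximizers.

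### B. Ordered Subsets Algorithms

Split the bins into subsets $S_1,\dots,S_M$, possibly empty, and choose $\beta_m\ge0$ with sum $\beta$. Let $f_m$ consist of the likelihood terms in $S_m$ and the term $-\beta_mR$. Then $\Phi=\sum_mf_m$ and

$$-f_m(\lambda)=\sum_{k=1}^K w_{mk}\,\phi_k(\langle b_k,\lambda\rangle),\qquad w_{mk}\ge0,\quad\sum_m w_{mk}=1, \tag{2}$$

with convex $\phi_k$. Each $\phi_k$ is finite near $\{\langle b_k,\lambda\rangle:\lambda\in B\}$, so we may extend it to a finite convex function on $\mathbb R$. The symbols $\nabla f_m$ and $\nabla\Phi$ denote arbitrary supergradients. Let $G$ bound the absolute values of the components of all $\nabla f_m$ on $B$.

A *scaling function* $d_j:[0,U]\to[0,\infty)$ is Lipschitz with constant $\ell$ and satisfies $d_j(t)\ge d_0\min\{t,U-t\}$ for some $d_0>0$. Put

$$B^\circ=\{\lambda\in B: d_j(\lambda_j)>0\text{ for all }j\}.$$

We start at $\lambda^0\in B^\circ$ and set $\lambda^{n,0}=\lambda^n$ and $\lambda^{n+1}=\lambda^{n,M}$. With $\mathcal P$ denoting projection, the *explicit form* of the $m$th subiteration is

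$$\lambda_j^{n,m}=\mathcal P_{[0,U]}\Big(\lambda_j^{n,m-1}+\alpha_n\,d_j(\lambda_j^{n,m-1})\,\nabla_jf_m(\lambda^{n,m-1})\Big). \tag{3}$$

Constant $d_j$ gives relaxed OS-SPS, and $d_j(t)=\min\{t,U-t\}$ gives modified BSREM. Whenever we use (3), we assume that the subiterates stay in $B^\circ$. The bound $\alpha_n\ell G<1$ ensures this, because a step changes $d_j$ by at most the fraction $\alpha_n\ell G$ of its value. For OS-SPS, $\ell=0$ and there is no restriction.

Let $H_j(t)=\int_{U/2}^t ds/d_j(s)$. This integral diverges at an endpoint where $d_j$ vanishes, so $H_j$ maps $\{d_j>0\}$ onto a closed interval $J_j$. The *integrated form* is

$$H_j(\lambda_j^{n,m})=\mathcal P_{J_j}\Big(H_j(\lambda_j^{n,m-1})+\alpha_n\nabla_jf_m(\lambda^{n,m-1})\Big). \tag{4}$$

For constant $d_j$ the two forms coincide, so relaxed OS-SPS is an instance of (4). For the scaling of modified BSREM below $U/2$, (4) multiplies $\lambda_j$ by $\exp(\alpha_n\nabla_jf_m)$ where (3) multiplies it by $1+\alpha_n\nabla_jf_m$.

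## III. Global Convergence and Convergence Rates

Throughout, $|\cdot|$ is the Euclidean norm, and $C,c$ are positive constants independent of $n$. We write $H(\lambda)=(H_j(\lambda_j))_j$ and $\xi^n=H(\lambda^n)$.

### A. The Effect of One Iteration

We treat the box as $p$ further terms: $b_{K+j}$ is the $j$th unit vector, and $\phi_{K+j}$ is $0$ on $[0,U]$ and $+\infty$ elsewhere. Sums over $k$ now include these terms. A full iteration is then a subgradient step in which each term is evaluated at a slightly wrong argument.

*Lemma 1:* If $\alpha_n\ell G\le1/2$, then

$$\xi^{n+1}=\xi^n-\alpha_n\sum_k\sigma_k^nb_k+e^n,\qquad \sigma_k^n\in\partial\phi_k(\tau_k^n), \tag{5}$$

where $|\sigma_k^n|\le C$ and $|\tau_k^n-\langle b_k,\lambda^n\rangle|\le C\alpha_n$. Here $e^n=0$ for (4), and $|e^n|\le C\alpha_n^2$ for (3). Also $|\lambda^{n,m}-\lambda^n|\le C\alpha_n$.

*Proof:* Consider a subiteration that moves pixel $j$ from $t$ to $t^+$ using $g=\nabla_jf_m$. In both forms $|t^+-t|\le\alpha_nG\max d_j$.

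For (4) we have $H_j(t^+)-H_j(t)=\alpha_n(g-\zeta)$, where $\zeta\in\partial\phi_{K+j}(t^+)$ lies between $0$ and $g$. For (3) we have $t^+-t=\alpha_nd_j(t)(g-\zeta)$ with such a $\zeta$. In that case $|d_j(s)-d_j(t)|\le\alpha_n\ell G\,d_j(t)$ for $s$ between $t$ and $t^+$, so

$$H_j(t^+)-H_j(t)=\alpha_n(g-\zeta)+O(\alpha_n^2).$$

Sum over the subiterations, and let $T_k$ be the smallest interval containing all $\langle b_k,\lambda^{n,m}\rangle$, $0\le m\le M$. For $k\le K$, (2) shows that $\sigma_k^n$ is a convex combination of elements of $\partial\phi_k(T_k)$, which is an interval. For $k>K$, it is a sum of elements of $\partial\phi_k(T_k)$, which is a convex cone. In either case $\sigma_k^n\in\partial\phi_k(\tau_k^n)$ for some $\tau_k^n\in T_k$. ∎

The optimality condition at one maximizer $z$ gives $\hat\sigma_k\in\partial\phi_k(\langle b_k,z\rangle)$ with $\sum_k\hat\sigma_kb_k=0$. Let

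$$I_k=\{t:\hat\sigma_k\in\partial\phi_k(t)\},$$

the closed interval on which $\phi_k(t)-\hat\sigma_kt$ is minimal. Subtracting these linear functions does not change $\sum_k\phi_k(\langle b_k,\lambda\rangle)$, and $z$ minimizes all the resulting terms at once. Hence

$$\hat\Lambda=\{\lambda:\langle b_k,\lambda\rangle\in I_k\text{ for all }k\}. \tag{6}$$

### B. Global Convergence

*Theorem 1:* Let the potentials be convex, and let $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

(a) The subiterates of the integrated form (4), and in particular those of relaxed OS-SPS, converge to a point of $\hat\Lambda$.

(b) The same holds for the explicit form (3), and in particular for modified BSREM, if $\hat\Lambda$ is a single point or $\sum\alpha_n^2<\infty$.

The first step is a standard Bregman distance argument. The function $\theta(z)=\sum_j\int_{U/2}^{z_j}H_j(t)\,dt$ is continuous on $B$, since $H_j$ has at most logarithmic singularities. It is strongly convex, since $d_j$ is bounded. For $z\in B$ and $\lambda\in B^\circ$ put

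$$D(z,\lambda)=\theta(z)-\theta(\lambda)-\langle H(\lambda),z-\lambda\rangle=\sum_j\int_{z_j}^{\lambda_j}\frac{t-z_j}{d_j(t)}\,dt .$$

Then $D(z,\lambda)\ge c|z-\lambda|^2$. The lower bound on $d_j$ gives $D(z,\lambda)\to0$ as $\lambda\to z$. As a function of $\xi=H(\lambda)$, $D$ has the Lipschitz gradient $\lambda-z$. Let $W(\lambda)=\min_{z\in\hat\Lambda}D(z,\lambda)$.

*Lemma 2:* For both forms and every diminishing relaxation, $W(\lambda^n)\to0$. Consequently $\operatorname{dist}(\lambda^n,\hat\Lambda)\to0$.

*Proof:* For $z\in\hat\Lambda$ and large $n$, Lemma 1 and the subgradient inequality give

$$\sum_k\sigma_k^n\langle b_k,\lambda^n-z\rangle\ge\sum_k\big[\phi_k(\tau_k^n)-\phi_k(\langle b_k,z\rangle)\big]-C\alpha_n\ge\hat\Phi-\Phi(\lambda^n)-C\alpha_n .$$

The box terms contribute zero to the middle sum, and the other terms are Lipschitz on bounded sets. Expanding $D(z,\cdot)$ along (5) and minimizing over $z$, we get

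$$W(\lambda^{n+1})\le W(\lambda^n)-\alpha_n\big(\hat\Phi-\Phi(\lambda^n)\big)+C\alpha_n^2 .$$

Fix $\eta>0$. By compactness and the continuity property of $D$, there is $\eta'>0$ such that $W(\lambda)\ge\eta$ implies $\hat\Phi-\Phi(\lambda)\ge\eta'$. For large $n$, $W$ therefore falls by at least $\eta'\alpha_n/2$ when $W\ge\eta$, and it never rises by more than $C\alpha_n^2$. Since $\sum\alpha_n=\infty$, we obtain $\limsup W(\lambda^n)\le\eta$. ∎

It remains to exclude endless motion along $\hat\Lambda$.

*Proof of Theorem 1:* Lemma 2 settles the case of a unique maximizer. In the other cases $\sum|e^n|<\infty$.

Fix $z$ in the relative interior of $\hat\Lambda$, and let $P$ be the orthogonal projector onto the span of $\hat\Lambda-z$. Define

$$V(\xi)=\max_{w\in\hat\Lambda}\{\langle w-z,\xi\rangle-\theta(w)\}\ \ge-\theta(z).$$

By strong convexity, the maximizer $w(\xi)$ is unique and Lipschitz in $\xi$, and $\nabla V(\xi)=w(\xi)-z$. Both $V$ and $w$ depend only on $P\xi$. The point $w^n=w(\xi^n)$ minimizes $D(\cdot,\lambda^n)$ over $\hat\Lambda$, so $w^n-\lambda^n\to0$ by Lemma 2.

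Put $u_k^n=\sigma_k^n-\hat\sigma_k$ and $\mathcal K=\{k:Pb_k\ne0\}$. By (5),

$$P(\xi^{n+1}-\xi^n)=-\alpha_n\sum_{k\in\mathcal K}u_k^nPb_k+Pe^n. \tag{7}$$

For $k\in\mathcal K$ the form $\langle b_k,\cdot\rangle$ is not constant on $\hat\Lambda$. By (6) and the choice of $z$, there is $\delta>0$ such that $\langle b_k,z\rangle\pm\delta\in I_k$ for all these $k$. Monotonicity of $\partial\phi_k$ gives $u_k^n(\tau_k^n-t)\ge0$ for every $t\in I_k$. Therefore

$$u_k^n\big(\tau_k^n-\langle b_k,z\rangle\big)\ge\delta|u_k^n|,\qquad k\in\mathcal K .$$

Moreover $\tau_k^n-\langle b_k,w^n\rangle\to0$. Let $Q_n=\alpha_n\sum_{k\in\mathcal K}|u_k^n|$, which tends to zero. Expanding $V$ along (7) gives, for large $n$,

$$\begin{aligned}V(\xi^{n+1})&\le V(\xi^n)-(\delta-o(1))Q_n+CQ_n^2+C|e^n|\\&\le V(\xi^n)-\tfrac\delta2Q_n+C|e^n| .\end{aligned}$$

Thus $\sum Q_n<\infty$, and $P\xi^n$ converges by (7). Hence $w^n$ converges in $\hat\Lambda$, and $\lambda^n$ and the subiterates have the same limit. ∎

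### C. Convergence Rates

Assume now that $\hat\Lambda\subset B^\circ$. This always holds for relaxed OS-SPS, and for the shifted EM scaling $d_j(t)=t+t_0$ with $t_0>0$. For modified BSREM it means that the maximizers are interior.

Let $\underline d_j=\min_{z\in\hat\Lambda}d_j(z_j)$. We say that $\Phi$ has *quadratic growth with constant* $\mu>0$ if

$$\langle\nabla\Phi(x),z-x\rangle\ge\mu\min_{w\in\hat\Lambda}\sum_j\frac{(x_j-w_j)^2}{\underline d_j} \tag{8}$$

for all $z\in\hat\Lambda$, all $x\in B$ near $\hat\Lambda$, and all supergradients.

*Theorem 2:* Assume $\hat\Lambda\subset B^\circ$ and (8). Let $\alpha_n$ be nonincreasing and tend to zero, with

$$\limsup_{n\to\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)<\mu. \tag{9}$$

Then the integrated form, and in particular relaxed OS-SPS, converges to some $\hat\lambda\in\hat\Lambda$, and

$$|\lambda^{n,m}-\hat\lambda|=O(\alpha_n).$$

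The same holds for the explicit form if $\hat\Lambda$ is a single point or $\sum_{i\ge n}\alpha_i^2=O(\alpha_n)$.

For $\alpha_n=a(n+n_0)^{-\gamma}$, condition (9) holds for every $a>0$ if $0<\gamma<1$. If $\gamma=1$ it reads $a\mu>1$, and both forms then have error $O(1/n)$.

*Theorem 3:* For relaxed OS-SPS with any convex potentials and any bounded relaxation with $\sum\alpha_n=\infty$,

$$\limsup_{n\to\infty}\operatorname{dist}(\lambda^n,\hat\Lambda)\le C\limsup_{n\to\infty}\alpha_n .$$

The constant depends only on $M$, $G$, the scalings $d_j$ and the vectors $b_k$.

We first check that (8) covers the usual problems.

*Lemma 3:* Assume $\hat\Lambda\subset B^\circ$. Suppose that every bounded interval splits into finitely many intervals, on each of which each $\psi_k$ is affine or strongly convex. Then (8) holds for some $\mu>0$.

This includes the unpenalized problem and the quadratic, Huber, $\log\cosh t$ and $|t|^q$ potentials with $1\le q\le2$.

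*Proof:* On the compact range of $\langle b_k,\cdot\rangle$ over $B$, the likelihood and box terms are also affine or strongly convex. Let $\tilde\phi_k(t)$ be $\phi_k(t)-\hat\sigma_kt$ minus its minimum. It vanishes exactly on $I_k$. Just outside an endpoint of $I_k$, it is strongly convex or affine with nonzero slope. So $\tilde\phi_k(t)\ge c\operatorname{dist}(t,I_k)^2$ near $I_k$, and by compactness on the whole range.

Hoffman's bound [23] states that the distance to the nonempty solution set of a finite system of linear inequalities is at most a constant times the largest violation. Applying it to (6), we obtain

$$\langle\nabla\Phi(x),z-x\rangle\ge\hat\Phi-\Phi(x)=\sum_k\tilde\phi_k(\langle b_k,x\rangle)\ge c\operatorname{dist}(x,\hat\Lambda)^2 .\qquad∎$$

In the usual analysis, a kink or an active constraint adds an error of order $\alpha_n^2$ to the squared distance in each iteration, and this leads to the rate $\sqrt{\alpha_n}$. We avoid that error with a norm that ignores the direction $b_k$ near the hyperplane $b_k^\perp$.

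*Lemma 4:* Given finitely many vectors $b_k\in\mathbb R^p$, not all zero, and $0<\epsilon<1$, there are a norm $\nu$ with $|v|\le\nu(v)\le(1+\epsilon)|v|$ and a number $0<\delta\le1$ with the following property. For each $v\ne0$ there is a vector $q$ such that:

(i) $|q|\le|v|$ and $|v-q|\le\epsilon|v|$;

(ii) $\omega q/|q|$ is a subgradient of $\nu$ at $v$ for some $\omega\in[1,2]$;

(iii) for each $k$, either $\langle b_k,q\rangle=0$, or

$$|\langle b_k,q\rangle|\ge\delta|v|\quad\text{and}\quad|\langle b_k,v-q\rangle|\le\epsilon|\langle b_k,q\rangle| .$$

*Proof:* Let $X$ range over the finitely many intersections of the spaces $b_k^\perp$, including $\mathbb R^p$. Let $P_X$ be the orthogonal projector onto $X$, and let $\chi\in(0,1]$ be the least nonzero value of $|P_Xb_k|/|b_k|$. Put

$$\eta=\epsilon\chi/2,\qquad\eta_i=\eta^{i+1},\qquad \nu(v)=\max_X\frac{|P_Xv|}{\sqrt{1-\eta_{\dim X}^2}} .$$

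This is a norm with the stated bounds.

Given $v\ne0$, let $X$ attain the maximum. Put $i=\dim X\ge1$ and $q=P_Xv$. Then (ii) holds with $\omega=(1-\eta_i^2)^{-1/2}$. Since $|q|^2=(1-\eta_i^2)\nu(v)^2\ge(1-\eta_i^2)|v|^2$, we have $|v-q|\le\eta_i|v|$. This gives (i).

If $P_Xb_k=0$, then $\langle b_k,q\rangle=0$. Otherwise $X'=X\cap b_k^\perp$ has dimension $i-1$, and the definition of $\nu$ gives

$$\frac{\langle b_k,q\rangle^2}{|P_Xb_k|^2}=|q|^2-|P_{X'}v|^2\ge(\eta_{i-1}^2-\eta_i^2)\,\nu(v)^2\ge\tfrac14\eta_{i-1}^2|v|^2 .$$

Thus $|\langle b_k,q\rangle|\ge\frac\chi2\eta_{i-1}|b_k||v|$, whereas $|\langle b_k,v-q\rangle|\le\eta\,\eta_{i-1}|b_k||v|$. This proves (iii), with $\delta$ independent of $v$. ∎

Fix $\hat\lambda\in\hat\Lambda$ and let $\Delta=\operatorname{diag}\{d_j(\hat\lambda_j)\}$. For the rest of this subsection, multiply images by $\Delta^{-1/2}$, and multiply $\xi$, $b_k$ and $e^n$ by $\Delta^{1/2}$. This preserves the values $\langle b_k,\lambda\rangle$ and the form of Lemma 1. In the new coordinates the Jacobian of $H$ at $\hat\lambda$ is the identity, and the right side of (8) is at least $\mu\operatorname{dist}(x,\hat\Lambda)^2$.

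Fix $0<\epsilon\le1/100$, take $\nu$ and $\delta$ from Lemma 4, and put $\rho_n(z)=\nu(\xi^n-H(z))$.

*Lemma 5:* There are a closed ball $\mathcal N$ centered at $\hat\lambda$ and a constant $\Gamma$ with the following property. Let $\lambda^n\in\mathcal N$, $z\in\hat\Lambda\cap\mathcal N$ and $\alpha_n\ell G\le1/2$. Then

$$(1-3\epsilon)|\lambda^n-z|\le\rho_n(z)\le(1+3\epsilon)|\lambda^n-z| . \tag{10}$$

If in addition $\rho_{n+1}(z)>\Gamma\alpha_n$, then $|e^n|\le\epsilon\alpha_n\rho_n(z)$, and there is $x\in B\setminus\{z\}$ with $|x-\lambda^n|\le6\epsilon\rho_n(z)$ such that

$$\rho_{n+1}(z)\le\rho_n(z)-\alpha_n\frac{\langle\nabla\Phi(x),z-x\rangle}{|z-x|}+2|e^n| . \tag{11}$$

For constant scaling, $\mathcal N$ may contain $B$, and $\Gamma$ depends only on $\epsilon$, $M$, $G$, the $d_j$ and the $b_k$.

*Proof:* For $0<\kappa\le\epsilon$, choose $\mathcal N$ so that

$$|\lambda-z-(H(\lambda)-H(z))|\le\kappa|H(\lambda)-H(z)|,\qquad\lambda,z\in\mathcal N\cap B .$$

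For constant scaling the left side vanishes on all of $B$. This inequality gives (10).

Put $v=\xi^{n+1}-H(z)$ and suppose $\nu(v)>\Gamma\alpha_n$, so that $\alpha_n\le2|v|/\Gamma$. By Lemma 1, each of

$$|\xi^{n+1}-\xi^n|,\qquad|\lambda^n-z-v|,\qquad|\tau_k^n-\langle b_k,z+v\rangle|,\qquad|e^n|/\alpha_n$$

is at most $C(\kappa+1/\Gamma)|v|$. For constant scaling, this $C$ involves only the step bound $G\max d_j$, the rescaling, $M$ and the $b_k$. Choose $\kappa$ and $\Gamma$ so that all four quantities are at most $\epsilon\delta|v|/2$. Then $|v|\le\rho_n(z)/(1-\epsilon)$, and the bound on $e^n$ follows.

Take $q$ from Lemma 4 and set

$$x=z+(1-3\epsilon)q .$$

Then $|x-\lambda^n|\le5\epsilon|v|\le6\epsilon\rho_n(z)$. If $\langle b_k,q\rangle=0$, then $\langle b_k,x\rangle=\langle b_k,z\rangle$. Otherwise (iii) gives

$$|\tau_k^n-\langle b_k,z+q\rangle|\le2\epsilon|\langle b_k,q\rangle| .$$

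In that case $\langle b_k,x\rangle$ lies strictly between $\langle b_k,z\rangle$ and $\tau_k^n$, and $\tau_k^n-\langle b_k,x\rangle$ has the sign of $\langle b_k,q\rangle$. Applying these two alternatives to the box terms shows that $x\in B$.

Write $-\nabla\Phi(x)=\sum_k\sigma_k'b_k$ with $\sigma'_k\in\partial\phi_k(\langle b_k,x\rangle)$, taking $\sigma_k'=0$ for the box terms. Monotonicity gives $(\sigma_k^n-\sigma_k')\langle b_k,q\rangle\ge0$ for every $k$. Hence

$$\Big\langle\sum_k\sigma_k^nb_k,\frac q{|q|}\Big\rangle\ge\frac{\langle\nabla\Phi(x),z-x\rangle}{|z-x|}\ge\frac{\hat\Phi-\Phi(x)}{|z-x|}\ge0 . \tag{12}$$

By (ii), $\rho_{n+1}(z)\le\rho_n(z)+\omega\langle q/|q|,\xi^{n+1}-\xi^n\rangle$. Substituting (5) and (12) gives (11). ∎

Let $\rho_n=\min_{z\in\hat\Lambda\cap\mathcal N}\rho_n(z)$. Projection onto $\hat\Lambda$ is nonexpansive, so it maps $\mathcal N$ into $\mathcal N$. By (10), $\rho_n$ is therefore within factors $1\pm3\epsilon$ of $\operatorname{dist}(\lambda^n,\hat\Lambda)$ when $\lambda^n\in\mathcal N$. If $z$ attains $\rho_n$, the point $x$ of Lemma 5 satisfies

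$$\operatorname{dist}(x,\hat\Lambda)\ge(1-9\epsilon)\rho_n,\qquad|x-z|\le(1+10\epsilon)\rho_n . \tag{13}$$

*Proof of Theorem 2:* Condition (9) implies $\sum\alpha_n=\infty$, so the iterates converge by Theorem 1. Take $\hat\lambda$ to be their limit. Choose $\epsilon$ so small that

$$\mu'=\mu\frac{(1-9\epsilon)^2}{1+10\epsilon}-2\epsilon$$

exceeds the limit superior in (9). For large $n$, Lemma 5, (8) and (13) give

$$\rho_{n+1}\le\max\{\Gamma\alpha_n,\ (1-\mu'\alpha_n)\rho_n\}.$$

Also $\alpha_n/\alpha_{n+1}\le1+\mu'\alpha_n\le2$. Hence $\rho_{n+1}/\alpha_{n+1}\le\max\{2\Gamma,\rho_n/\alpha_n\}$, and so $\rho_n=O(\alpha_n)$. This proves the bound for $\lambda^n$ when $\hat\Lambda$ is a point.

In the remaining cases $\sum_{i\ge n}|e^i|=O(\alpha_n)$. Fix a large $n$ and a point $z$ attaining $\rho_n$. For every $i\ge n$, Lemma 5 and (12) give

$$\rho_{i+1}(z)\le\max\{\Gamma\alpha_n,\rho_i(z)\}+2|e^i| .$$

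Thus $\sup_{i\ge n}\rho_i(z)=O(\alpha_n)$. By (10), both $\lambda^n$ and the limit $\hat\lambda$ are within $O(\alpha_n)$ of $z$. In all cases Lemma 1 extends the bound to the subiterates. ∎

*Proof of Theorem 3:* Take $\epsilon=1/100$, $\mathcal N\supset B$ and $\bar\alpha>\limsup\alpha_n$. Here $e^n=0$. Suppose that $n$ is large and $\rho_{n+1}>\Gamma\bar\alpha$. Then (11) applies to a point $z$ attaining $\rho_n$, so $\rho_n\ge\rho_{n+1}>\Gamma\bar\alpha$. By (13), $\operatorname{dist}(x,\hat\Lambda)\ge\Gamma\bar\alpha/2$. By (12) and compactness, $\rho_{n+1}\le\rho_n-c\alpha_n$ with $c>0$ independent of $n$.

Since $\sum\alpha_n=\infty$, the sequence $\rho_n$ reaches $[0,\Gamma\bar\alpha]$, and the same implication shows that it stays there. Now let $\bar\alpha$ decrease to $\limsup\alpha_n$. ∎

## IV. Sharpness Results

### A. Modified BSREM

Theorem 1(b) retains square summability when the maximizer is not unique. This cannot be avoided, even for differentiable potentials.

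*Theorem 4:* Let $0<\alpha_n<1$, $\alpha_n\to0$ and $\sum\alpha_n^2=\infty$. There are a four-pixel problem of the form (1), with two even, convex, continuously differentiable potentials of pixel differences, and an interior starting image for which the iterates of modified BSREM do not converge.

*Proof:* Call the pixels $\lambda_k^+,\lambda_k^-$ for $k=1,2$. Let $s$ be their sum and $t_k=\lambda_k^+-\lambda_k^-$. Take $U=4$ and

$$f_1=-\psi_1(t_1)-\psi_2(t_2),\qquad f_2=2\log(s+1)-(s+1).$$

Thus there is one bin, and the penalty has its own subiteration. All potentials below are even and convex, with slopes in $(0,1]$ on $(0,\infty)$. So $\hat\Lambda=\{\lambda\in B:t_1=t_2=0,\ s=1\}$, and Lemma 2 gives $t_k\to0$.

Start with $s\le1$, so that $d_j(\lambda_j)=\lambda_j$. With $u_k=\psi_k'(t_k)$, the first subiteration multiplies $\lambda_k^\pm$ by $1\mp\alpha_nu_k$ and does not increase $s$. The second multiplies all pixels by $1+\alpha_n(1-s)/(1+s)$. Hence the pixels stay positive and $s\le1$ persists. The quantity

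$$Z=\log\frac{\lambda_1^+\lambda_1^-}{\lambda_2^+\lambda_2^-}$$

changes in iteration $n$ by exactly

$$\log(1-\alpha_n^2u_1^2)-\log(1-\alpha_n^2u_2^2). \tag{14}$$

Let $\mathcal G$ be the countable additive group generated by the numbers $\log\frac{1-\alpha_nu}{1+\alpha_nu}$ with $n\ge0$ and rational $u\in[-1,1]$. Choose the start so that $\log(\lambda_k^+/\lambda_k^-)\notin\mathcal G$ for $k=1,2$. As long as the slopes used are rational, $t_k$ never equals zero.

We construct thresholds $\infty=T_0>T_1>\cdots\to0$. On $[T_{i+1},T_i)$ let $(\psi_1',\psi_2')$ equal $4^{-i}(1,\tfrac12)$ for even $i$ and $4^{-i}(\tfrac12,1)$ for odd $i$. Extended oddly, these step functions are nondecreasing. They define convex potentials and specify the subgradients used at the jumps.

Suppose that $T_0,\dots,T_i$ have been chosen. Provisionally use the $i$th pair of slopes on all of $(0,T_i)$. Since $0\ne t_k\to0$, only this pair is used from some iteration on. By (14) and $\sum\alpha_n^2=\infty$, $Z$ tends to $-\infty$ for even $i$ and to $+\infty$ for odd $i$. Choose $n_i\ge i$ at which $Z<-1$ or $Z>1$, respectively. Then choose a positive $T_{i+1}$ smaller than $T_i$, than $2^{-i}$, and than every $|t_k|$ met up to iteration $n_i$. Later changes affect only $|t|<T_{i+1}$, so they leave these iterations unchanged.

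For the final potentials, $Z<-1$ infinitely often and $Z>1$ infinitely often. If $\lambda^n$ converged, its limit would lie in $\hat\Lambda$, where at least one of the products $\lambda_k^+\lambda_k^-$ is positive. Then $Z$ would have a limit in $[-\infty,\infty]$, a contradiction.

It remains to smooth the potentials. Since $t_k\to0$, each $T_i$ with $i\ge1$ is the right endpoint of an open subinterval of $(T_{i+1},T_i)$ that contains no visited value of $|t_1|$ or $|t_2|$. Replace each jump by linear interpolation over that interval. The derivatives become continuous, including at zero, and the iterates do not change. ∎

### B. The Rate

*The order and the threshold in Theorem 2 are sharp.* Take one pixel, $U=2$, $d_1=1$, $\beta=0$, and two bins with $a_i=1$, $r_i=1/2$, $y_1=0$ and $y_2=2$. Let each bin be a subset. With $x=\lambda-1/2$ we have $\Phi'=-2x/(1+x)$. So $\hat\lambda=1/2$, and (8) holds for every $\mu<2$.

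Start at $x^0=1/2$, with nonincreasing $\alpha_n<1/2$. While $x^n\ge\alpha_n$, the projection is inactive and relaxed OS-SPS gives

$$x^{n+1}-\alpha_n=(x^n-\alpha_n)\Big(1-\frac{2\alpha_n}{1+x^n-\alpha_n}\Big).$$

By induction,

$$x^n\ge\alpha_n+(x^0-\alpha_0)\prod_{i<n}(1-2\alpha_i).$$

The error is thus at least $\alpha_n$, which also shows that the order in Theorem 3 is sharp. For $\alpha_n=a/(n+n_0)$ the product has order $n^{-2a}$. Hence the condition $a\mu>1$ cannot be replaced by $a\mu>\vartheta$ for any $\vartheta<1$.

*The condition $\hat\Lambda\subset B^\circ$ is needed.* Take one pixel and one bin with $a_1=y_1=r_1=1$, and let $\beta=0$. The objective is strongly concave on $B$, and $\hat\lambda=0$. For $\lambda^0\le U/2$ and $\alpha_n\le1$, modified BSREM satisfies

$$\frac1{\lambda^{n+1}}=\frac1{\lambda^n}+\frac{\alpha_n}{1+(1-\alpha_n)\lambda^n}\le\frac1{\lambda^n}+\alpha_n .$$

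With $\alpha_n=a/(n+n_0)$ its error is at least $c/\log n$. On the same problem, relaxed OS-SPS has error $O(1/n)$ for large $a$.

## V. Discussion

Once strict concavity is dropped, the two algorithms of [5] behave differently. Relaxed OS-SPS converges for every diminishing relaxation. Modified BSREM makes a second-order error in each step, and without square summability these errors can move the image along the solution set forever. The integrated form (4) removes that error without additional forward projections or backprojections.

The proofs of Theorems 1–3 use the structure of the objective only through (2). They therefore apply to penalized weighted least squares and to transmission tomography with zero background. They also allow the subsets and their order to change between iterations, provided $M$ and $G$ stay fixed. They do not cover isotropic total variation, the relative difference prior, or nonconcave likelihoods.

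The rates are asymptotic statements about a fixed problem. The number $\delta$ in Lemma 4 can be exponentially small in the number of pixels, so our constants do not predict practical iteration counts. Finding useful constants for actual scanner geometries remains open.
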